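# The Cost of Beating Monte Carlo on Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values are averages over permutations, and can be estimated from sets of permutations that have small discrepancy for the Mallows kernel. For a fixed number $d$ of features, $n$ permutations can achieve discrepancy $O(1/n)$, but the dependence on $d$ has been unknown. We determine it. The best constant in the rate $1/n$, over all weighted sets of permutations, is $\exp(d^{1/2+o(1)})$. For each $1/2<\rho<1$, the best constant in the rate $n^{-\rho}$ is $\exp(\Theta(d^{1-1/(2\rho)}))$. The optimal rules use signed weights. They move features in blocks, and order the blocks by a sparse grid of shuffles derived from Trotter–Suzuki product formulas. For methods that select equally weighted permutations from random candidates, such as the usual implementation of kernel herding, the best constant in the rate $1/n$ is $\exp(d^{4/5+o(1)})$, up to a factor $\log n$. We also obtain dimension-free rates for Shapley values when feature importance decays.

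**Keywords:** Shapley values, quasi-Monte Carlo, Mallows kernel, kernel herding

## 1 Introduction

The Shapley value of a feature is its average marginal contribution over all $d!$ orderings of the features (Shapley, 1953). Averaging over $n$ random orderings gives an error of order $n^{-1/2}$. Since each ordering requires many model evaluations, it is worth asking how much a better choice of orderings can save.

Mitchell et al. (2022) made this a problem of kernel quadrature. They bounded the error by a discrepancy built from the Mallows kernel, and noted that kernel herding reduces this discrepancy at the rate $O(1/n)$. In their experiments with $n=1000$, herding halves the discrepancy of antithetic sampling at $d=10$ and barely improves on it at $d=200$. They closed by asking when optimising this discrepancy is effective, and what role the dimension plays. We answer these questions for the discrepancy itself, at every rate between Monte Carlo and $1/n$.

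In Section 3, we state the main theorem and prove its lower bounds. With $n=\exp(d^\beta)$ permutations and $0<\beta\le 1/2$, the smallest possible discrepancy is
$$n^{-1/(2-2\beta)+o(1)}.$$
Any fixed improvement of the Monte Carlo exponent therefore has a stretched-exponential price, and the exponent $1$ is reached at $n=\exp(d^{1/2+o(1)})$.

In Section 4, we construct rules that attain these bounds. We first expand the uniform distribution into small signed terms, each of which rearranges only a few blocks of features. We then integrate over the order of the blocks. This step is difficult because comparisons are discontinuous wherever two blocks meet. We handle it with a shuffle that cancels all small clusters of ties exactly, applied at every scale.

In Section 5, we turn to methods that choose each permutation from a few random candidates. For them the critical power of $d$ is $4/5$, so they cannot be optimal.

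Our contributions are:

- Matching upper and lower bounds on the optimal Mallows discrepancy, jointly in $n$ and $d$.
- A quadrature rule on permutations that integrates every product of comparisons at a rate arbitrarily close to $1/n$.
- The optimal performance of equal-weight selection from random candidates.
- Conditions on feature weights that give dimension-free rates.

## 2 Background and Related Work

### 2.1 Notation

A permutation $\sigma\in\mathfrak S_d$ gives rank $\sigma(i)$ to player $i\in[d]=\{1,\dots,d\}$. The uniform distribution on $\mathfrak S_d$ is $\mu_d$, or simply $\mu$. For $i<j$, put $s_{ij}(\sigma)=1$ if $\sigma(i)<\sigma(j)$, and $s_{ij}(\sigma)=-1$ otherwise. We identify a graph $G$ with its edge set and write $s_G=\prod_{ij\in G}s_{ij}$. Thus $s_Gs_{G'}=s_{G\triangle G'}$.

A *rule* is a real signed measure $Q$ on $\mathfrak S_d$. We write $Q(f)=\sum_\sigma Q(\sigma)f(\sigma)$, and $|Q|$ for the size of its support. Positive constants $c,C$ may change from line to line. They depend on parameters declared fixed, but never on $d$ or $n$.

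### 2.2 Shapley Values

For a game $v:2^{[d]}\to\mathbb R$, let $g_i(\sigma)=v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$ in $\sigma$. The Shapley value is $\mathrm{Sh}_i(v)=\mu(g_i)$, and a rule estimates it by $Q(g_i)$.

### 2.3 The Mallows Kernel and Discrepancy

Given feature weights $a_1,\dots,a_d>0$, define
$$K(\sigma,\sigma')=\exp\Big(-\sum_{i<j}a_ia_j\,\mathbb 1\{s_{ij}(\sigma)\ne s_{ij}(\sigma')\}\Big).$$
We assume throughout that $\sum_ja_j$ is at most a fixed constant. The *standard kernel* has $a_j^2=\lambda/\binom d2$ for a fixed $\lambda>0$. It is the kernel of Jiao and Vert (2015), normalised as in Mitchell et al. (2022).

The factor of $K$ belonging to the pair $ij$ equals $1-\theta_{ij}+\theta_{ij}s_{ij}(\sigma)s_{ij}(\sigma')$, where $\theta_{ij}=(1-e^{-a_ia_j})/2$. Let $G$ be the random graph that contains each edge $ij$ independently with probability $\theta_{ij}$. Expanding the product, as in Mania et al. (2018), gives
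$$\|Q\|^2:=\sum_{\sigma,\sigma'}Q(\sigma)Q(\sigma')K(\sigma,\sigma')=\mathbb E\big[Q(s_G)^2\big].\tag{1}$$
Since $1-\theta_{ij}\ge e^{-a_ia_j/2}$, every graph $F$ satisfies
$$\Pr(G=F)\ge c\prod_{ij\in F}\theta_{ij},\qquad\text{where}\quad c\,a_ia_j\le\theta_{ij}\le a_ia_j/2.\tag{2}$$

The *discrepancy* of a rule is $D(Q)=\|Q-\mu\|$. It is the worst-case error of $Q$ on the unit ball of the reproducing kernel Hilbert space (RKHS) of $K$. We study
$$e_n=\min_{|Q|\le n}D(Q),\qquad M_\rho=\max_{n\ge1}n^\rho e_n .$$
Thus $M_\rho$ is the best constant in the rate $n^{-\rho}$. Signed weights are allowed, as they are in Bayesian quadrature.

### 2.4 Known Convergence Rates

Monte Carlo gives $e_n\le n^{-1/2}$. Kernel herding has rate $O(1/n)$ in finite-dimensional spaces, with a constant that depends on the geometry of the kernel (Chen et al., 2010; Bach et al., 2012). Other general guarantees use the eigenvalues of the kernel or its square root (Bach, 2017; Dwivedi and Mackey, 2024). Section 5 shows that the eigenvalues lead to the power $d^{4/5}$, so they do not determine $M_1$.

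For games of bounded interaction order, exact formulas are known (Hu and Wang, 2023; Mayer and Wüthrich, 2025), with matching lower bounds (Uribarri and Matakos, 2026). These do not bound the discrepancy, which involves interactions of all orders. To our knowledge, the growth of $M_\rho$ was not known for any $\rho>1/2$.

## 3 Optimal Convergence Rates

**Theorem 1.** *For the standard kernel, the following hold as $d\to\infty$.*

*(a) For fixed $1/2<\rho<1$, we have $\;c\,d^{1-1/(2\rho)}\le\log M_\rho\le C\,d^{1-1/(2\rho)}$.*

*(b) We have $\;c\sqrt d\le\log M_1\le d^{1/2+o(1)}$.*

*(c) For fixed $0<\beta\le1/2$ and $n=\lfloor\exp(d^\beta)\rfloor$, we have $\;e_n=n^{-1/(2-2\beta)+o(1)}$.*

This section proves the lower bounds, by a rank argument in the tradition of Rao (1947). Hinrichs et al. (2021) develop related bounds for kernels that are squares.

### 3.1 Eigenvalues from Matchings

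For $1\le h\le d/2$, let $\Gamma$ be the matrix $(\mu(s_Gs_{G'}))$, indexed by the graphs on $[d]$ with $h$ edges. Put
$$N_h=\binom{\lfloor d/2\rfloor}{h}^2\ge\Big(\frac d{3h}\Big)^{2h}.$$

**Lemma 2.** *(a) At least $N_h$ eigenvalues of $\Gamma$ are at least $h!\,\pi^{-2h}$.*

*(b) At least $N_h\,h!/2$ eigenvalues of $\Gamma$ are at least $(c/\sqrt h)^h$.*

*Proof.* By interlacing, we may restrict $\Gamma$ to matchings between the first $\lfloor d/2\rfloor$ and the last $\lfloor d/2\rfloor$ players. Generate $\sigma$ by sorting independent uniform variables $x_i\in[0,1]$. The functions $\phi_m(x)=\sqrt2\cos2\pi mx$ and $\psi_m(x)=\sqrt2\sin2\pi mx$ satisfy
$$\int_0^1\operatorname{sgn}(y-x)\,\phi_m(x)\,dx=\frac{\psi_m(y)}{\pi m}.$$

Fix an integer $q\ge1$. For $h$-subsets $A,A'$ of the two halves and $\mathbf m\in[q]^{A\cup A'}$, let
$$f_{A,A',\mathbf m}=\prod_{i\in A}\frac{m_i}q\phi_{m_i}(x_i)\prod_{j\in A'}\psi_{m_j}(x_j).$$
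These functions are orthogonal and have norm at most one. The inner product of $f_{A,A',\mathbf m}$ with $s_G$ equals $(\pi q)^{-h}$ if $G$ matches $A$ to $A'$ and $\mathbf m$ is constant on each edge. Otherwise it is zero.

By Bessel's inequality, the restricted matrix dominates a direct sum of $N_h$ copies of $(\pi q)^{-2h}W_q$, where
$$W_q=\big(q^{\#\text{cycles}(\tau^{-1}\tau')}\big)_{\tau,\tau'\in\mathfrak S_h}.$$
The all-ones matrix $W_1$ has eigenvalue $h!$, which gives (a).

For (b), we use two classical facts.

- Each Young diagram $Y$ with $h$ cells contributes to $W_q$ the eigenvalue $\prod_{(i,j)\in Y}(q+j-i)$, with multiplicity $f_Y^2$. Here $f_Y$ counts the standard tableaux of shape $Y$ (Jucys, 1974).
- The sum of $f_Y^2$ over diagrams with at least $t$ rows counts the permutations with a decreasing subsequence of length $t$ (Schensted, 1961).

For $t=\lfloor4\sqrt h\rfloor+1$, the proportion of such permutations is at most $\binom ht/t!\le(e^2h/t^2)^t\le1/2$. Take $q=\lceil8\sqrt h\rceil$. Every diagram with fewer than $t$ rows then has eigenvalue at least $(q/2)^h$. ∎

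### 3.2 A Lower Bound for Every Rule

**Proposition 3.** *For the standard kernel, if $1\le h\le d/2$ and $n\le\frac12(d/3h)^{2h}$, then $e_n\ge(c/d)^h$.*

*Proof.* Let $|Q|\le n$. The matrix $\Gamma_Q=(Q(s_Gs_{G'}))$ has rank at most $n\le N_h/2$. Lemma 2(a) and the Eckart–Young theorem give, in the Frobenius norm,
$$\|\Gamma-\Gamma_Q\|_{\mathrm F}^2\ge\tfrac12N_h\,(h!)^2\pi^{-4h}\ge(cd^2)^h .$$
The entries of $\Gamma-\Gamma_Q$ are the numbers $(\mu-Q)(s_F)$ with $F=G\triangle G'$. A graph $F$ with $2j\le2h$ edges occurs at most $4^jd^{2(h-j)}$ times. By (2), its probability is at least $c(c/d^2)^{2j}$. Hence (1) gives $\|\Gamma-\Gamma_Q\|_{\mathrm F}^2\le(Cd^4)^hD(Q)^2$. ∎

*Proof of the lower bounds in Theorem 1.* For $h\le d/6$, take the largest $n$ allowed by Proposition 3. For $1/2<\rho\le1$ this yields
$$M_\rho\ge\big(c\,d^{2\rho-1}h^{-2\rho}\big)^h .$$
With $h=\lfloor c_1d^{1-1/(2\rho)}\rfloor$ and $c_1$ small, the right side is at least $e^h$. This gives (a) and (b).

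For (c), fix $\varepsilon>0$ and take $h=\lceil(1+\varepsilon)d^\beta/((2-2\beta)\log d)\rceil$. Then $2h\log(d/3h)=(1+\varepsilon+o(1))\log n$. Proposition 3 therefore applies for large $d$, and gives $e_n\ge n^{-(1+\varepsilon+o(1))/(2-2\beta)}$. ∎

## 4 Sampling Permutations in Blocks

We write $\mu$ as a sum of many rules with small support and small norm, and then retain a random selection of them.

### 4.1 The Block Expansion

Take a binary tree whose leaves are the players. Identify each node $u$ with its set of leaves, and call its children $u_0,u_1$. For a set $J$ of $k$ internal nodes, define
$$P_{u,i}=u_i\setminus\bigcup\{u'\in J:u'\subseteq u_i\}\quad(u\in J,\ i=0,1),\qquad O=[d]\setminus\bigcup_{u\in J}u .$$
These sets, some possibly empty, partition $[d]$. We call the $2k$ sets $P_{u,i}$ the *blocks* of $J$. A graph *touches* $J$ if every block contains an endpoint of one of its edges.

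Create $r=2k+1$ *slots*: one for $O$ and two for each $u\in J$. A *placement* $\xi$ puts $O$ in its slot, and puts each of $P_{u,0},P_{u,1}$ in one of the two slots of $u$. There are $4^k$ placements. The sign of $\xi$ has one factor $-1$ for each $u$ whose two blocks share a slot.

Given an order $\omega\in\mathfrak S_r$ of the slots, let $\sigma(\xi,\omega)$ sort the players by slot, breaking ties by index. Define the rule
$$\Psi_J(\omega)=2^{-k}\sum_\xi\operatorname{sgn}(\xi)\,\delta_{\sigma(\xi,\omega)} .$$

**Lemma 4.** *We have $\mu=\sum_J\mathbb E_{\omega\sim\mu_r}\Psi_J(\omega)$. Moreover, $\Psi_J(\omega)(s_G)=0$ unless $G$ touches $J$.*

*Proof.* For $A\subseteq[d]$, let $\nu_A$ be the law on $[0,1]^A$ under which all coordinates equal one uniform variable. For disjoint $A,A'$, put $\Delta_{A,A'}=\nu_A\otimes\nu_{A'}-\nu_{A\cup A'}$. We claim that Lebesgue measure on $[0,1]^d$ equals
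$$\sum_J\nu_O\otimes\bigotimes_{u\in J}\Delta_{P_{u,0},P_{u,1}} .$$
This is clear for a single leaf. For a larger tree, multiply the expansions of the two subtrees. If $O_0,O_1$ are their leftover sets, substitute $\nu_{O_0}\otimes\nu_{O_1}=\nu_{O_0\cup O_1}+\Delta_{O_0,O_1}$. The two terms correspond to omitting the root from $J$ and including it, which proves the claim.

Let $[y,y']$ denote the point mass with value $y$ on $A$ and $y'$ on $A'$. For independent uniform $y,y'$,
$$\Delta_{A,A'}=\tfrac12\,\mathbb E\big([y,y']+[y',y]-[y,y]-[y',y']\big).$$
Sorting the coordinates, with ties broken by index, gives the first assertion.

If no edge of $G$ meets some block, moving that block to its other slot preserves $s_G$ and reverses the sign of the placement. The terms then cancel in pairs. ∎

Each node of $J$ forces $G$ to meet two further blocks, which makes the terms small. A similar saving of two coordinates per choice appears in the hypergraph decompositions of Alon (1986), and a related doubling of quadrature rates in Zech and Schwab (2020).

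### 4.2 Shuffles and Sparse Grids

It remains to integrate over the order of the slots. Sorting by independent random digits is an inverse riffle shuffle (Bayer and Diaconis, 1992). If the digits have suitable complex weights, one shuffle mixes every small set exactly. The weights come from the recursion of Suzuki (1990).

**Lemma 5.** *Let $h\ge3$, $L=2^{h-1}$ and $B=2^{h^2}$. There is a complex measure $w$ on $[B]$, with total mass $1$ and $|w(x)|\le L/B$, that has the following property. Take any set $V$ with $|V|\le h$ and any order $\omega$ on $V$. Give its elements digits according to $w^{\otimes V}$, and sort by digit, breaking ties by $\omega$. The resulting measure on the orders of $V$ is uniform.*

*Proof.* Use noncommuting variables $X_v$, and put $X=\sum_{v\in V}X_v$. Let $\Phi_1(z)=\prod_ve^{zX_v}$, with factors in the order $\omega$. Then $\Phi_1(z)=e^{zX}+O(z^2)$.

Suppose $\Phi_m(z)=e^{zX}+z^{m+1}Y+O(z^{m+2})$. Put $\zeta=1/(1+e^{\mathrm i\pi/(m+1)})$ and $\zeta'=1-\zeta$. Both have modulus at most $1$, and $\zeta^{m+1}+\zeta'^{\,m+1}=0$. Hence
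$$\Phi_{m+1}(z):=\Phi_m(\zeta z)\,\Phi_m(\zeta'z)=e^{zX}+O(z^{m+2}).$$
Thus $\Phi_h$ is a product of $L$ rescaled copies of $\Phi_1$. Repeating it $B/L$ times gives
$$\Phi_h(Lz/B)^{B/L}=\prod_{x=1}^B\Phi_1(w(x)z)=e^{zX}+O(z^{h+1}).$$
The numbers $w(x)$ sum to $1$, have modulus at most $L/B$, and do not depend on $V$ or $\omega$.

Consider a word that uses each $X_v$ once. Its coefficient in the product is the total weight of the digit assignments that produce the corresponding order. Its coefficient in $e^{zX}$ is $1/|V|!$. ∎

We now apply this shuffle at every scale, inside a sparse grid (Smolyak, 1963).

**Theorem 6.** *For each $0<\varepsilon<1/2$ there are constants $N,C_0\ge2$ with the following property. For $r\ge1$, let $m_*\ge0$ be the least integer with $N^{m_*}\ge r!$. There are rules $R_0,\dots,R_{m_*}$ on $\mathfrak S_r$ that sum to $\mu_r$ and satisfy, for every graph $H$ on $[r]$,*
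$$|R_m|\le2^rN^m,\qquad|R_m(s_H)|\le C_0^{\,r+|H|}\,N^{-(1-\varepsilon)m}.$$

*Proof.* Take $h,L,B,w$ from Lemma 5, with $h$ to be chosen. Label each $v\in[r]$ by an infinite string of digits from $[B]$. Sort the labels lexicographically, breaking ties by index.

For $j\ge0$, let $\beta_j$ be the measure on strings whose first $j$ digits follow $w^{\otimes j}$ and whose other digits equal $1$. Put $\alpha_0=\beta_0$ and $\alpha_j=\beta_j-\beta_{j-1}$. For $\mathbf j\in\mathbb Z_{\ge0}^r$, let $\alpha_{\mathbf j}$ be the image of $\bigotimes_v\alpha_{j_v}$ under sorting. Its support has size at most $B^{|\mathbf j|}$, where $|\mathbf j|=\sum_vj_v$.

*Step 1: the image of $\beta_j^{\otimes r}$ tends to $\mu_r$.* The first $j$ digits define an ordered partition of $[r]$. As $j$ increases, its distribution evolves by a complex transition matrix that is triangular under refinement. The diagonal entry of a partition is the product, over its parts $P$, of $\sum_xw(x)^{|P|}$. This has modulus at most $L^2/B\le1/2$ unless all parts are singletons.

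The mass of each partition with a tie therefore tends to zero. The other $r!$ ordered partitions have equal mass by symmetry, and the total mass is $1$.

*Step 2: for every graph $H$,*
$$|\alpha_{\mathbf j}(s_H)|\le B^{|H|+2r}\,B^{-(1-2/h)|\mathbf j|}.\tag{3}$$
The measure $\bigotimes_v\alpha_{j_v}$ is a product over vertices and digit positions. Digit $l$ of vertex $v$ has measure $w$ if $l<j_v$, measure $w-\delta_1$ if $l=j_v$, and measure $\delta_1$ if $l>j_v$. Call $v$ *free at level $l$* in the first case. Let $n_l$ count the free vertices at level $l$, and let $n'_l$ count the vertices with $j_v=l$.

Let $F_l(H)$ be the integral of $s_H$ over the digits after position $l$, when only these digits are used for sorting. Put
$$Z_l=\max_HB^{-|H|}|F_l(H)|.$$
Then $F_0(H)=\alpha_{\mathbf j}(s_H)$, and $Z_l\le1$ for $l\ge\max_vj_v$. We bound $Z_{l-1}$ in terms of $Z_l$. Isolated vertices count as components below.

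Suppose first that $H$ has a component $H'$ with at most $h$ vertices, all free at level $l$. The integral $F_{l-1}(H)$ factorises over components. In the factor for $H'$, fix all digits after position $l$, which fixes a tie-breaking order. By Lemma 5, integrating digit $l$ gives $\mu(s_{H'})$, whatever that order is. The later digits have total mass zero, because each vertex of $H'$ still has a digit with measure $w-\delta_1$. Hence $F_{l-1}(H)=0$.

Suppose now that $H$ has no such component. Let $x\in[B]^r$ list the digits at level $l$, and let $W_l(x)$ be its weight. Let $\operatorname{cut}(x)$ count the edges of $H$ whose endpoints receive different digits. These edges contribute a sign determined by $x$, and the other edges are decided by later digits. Therefore
$$B^{-|H|}|F_{l-1}(H)|\le Z_l\sum_x|W_l(x)|\,B^{-\operatorname{cut}(x)}.$$

Choose a rooted spanning forest of $H$ whose roots are the non-free vertices, together with one vertex from each entirely free component. At most $n_l/h$ roots are free. Count only forest edges in $\operatorname{cut}(x)$, and sum over the digits from the leaves towards the roots. The contributions are as follows.

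- A non-root contributes at most $(L/B)(1+(B-1)/B)\le2L/B$.
- A free root contributes at most $L\le B\cdot2L/B$.
- A vertex with $j_v=l$ contributes at most $L+1\le B$.
- Every other vertex contributes $1$.

Since $2L=B^{1/h}$, we obtain
$$Z_{l-1}\le B^{n'_l}\,B^{-(1-2/h)n_l}\,Z_l .$$
Now $\sum_{l\ge1}n'_l\le r$ and $\sum_{l\ge1}n_l\ge|\mathbf j|-r$, which proves (3).

*Step 3: grouping terms.* At most $2^{m+r}$ vectors $\mathbf j$ have $|\mathbf j|=m$. Put $N=2B$, and choose $h$ so large that $2B^{-(1-2/h)}\le N^{-(1-\varepsilon)}$. By (3), the series $\sum_{\mathbf j}\alpha_{\mathbf j}(s_H)$ converges absolutely. By Step 1, its sum is $\mu_r(s_H)$.

For $m<m_*$, let $R_m$ be the real part of $\sum_{|\mathbf j|=m}\alpha_{\mathbf j}$. Let $R_{m_*}=\mu_r-\sum_{m<m_*}R_m$, whose support has size at most $r!\le N^{m_*}$. The stated bounds follow from (3), summing a geometric series in the case $m=m_*$. ∎

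### 4.3 Error Analysis in RKHS

For a rate $\rho>1/2$, put
$$p=\frac2{2\rho+1}<1,\qquad\text{so that}\qquad\rho p=1-\frac p2 .$$
The next lemma is a form of Maurey's sampling argument (Pisier, 1981). It holds for any Hilbert seminorm on rules.

**Lemma 7.** *Let $\mu=\sum_\iota Q_\iota$ be a finite sum with $|Q_\iota|\le n_\iota$, where $n_\iota\ge1$. Put $S=\sum_\iota(n_\iota^\rho\|Q_\iota\|)^p$. Then $M_\rho\le(2S)^{1/p}$.*

*Proof.* Given $n$, put $\eta=(2S/n)^{2/p}$ and $x_\iota=\|Q_\iota\|/\sqrt{\eta n_\iota}$. Then $\sum_\iota n_\iota x_\iota^p=n/2$. Retain each $Q_\iota$ independently with probability $\min(1,x_\iota)$, and divide it by that probability. Let $Q$ be the sum of the retained terms. Since $\min(1,x)\le x^p$,
$$\mathbb E|Q|\le\frac n2,\qquad\mathbb E\|Q-\mu\|^2\le\sum_{0<x_\iota<1}\frac{\|Q_\iota\|^2}{x_\iota}=\eta\sum_{0<x_\iota<1}n_\iota x_\iota\le\frac{\eta n}2 .$$
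Some outcome therefore has $|Q|/n+\|Q-\mu\|^2/(\eta n)\le1$. It has at most $n$ points, and its error is at most $\sqrt{\eta n}=(2S)^{1/p}n^{-\rho}$. ∎

Write $a(u)=\sum_{j\in u}a_j$. Algorithm 1 combines the three ingredients.

> **Algorithm 1: Block quadrature**
>
> 1. Build the Huffman tree: start from the singletons, and repeatedly merge the two sets of least weight $a(\cdot)$.
> 2. For each set $J$ of internal nodes, take the rules $R_m$ of Theorem 6 with $r=2|J|+1$. Form $Q_{J,m}=\sum_\omega R_m(\omega)\Psi_J(\omega)$.
> 3. Sample and reweight the rules $Q_{J,m}$ as in Lemma 7, and return their sum.

**Theorem 8.** *Fix $1/2<\rho\le1$ and put $A=\sum_ja_j^p$. If $\rho<1$, then*
$$\log M_\rho\le C\big(1+A^{1/(1-p/2)}\big).$$
*If $\rho=1$, then $\log M_1\le C(1+A^{3/2+\delta})$ for each fixed $\delta>0$.*

*Proof.* By Lemma 4, $\mu=\sum_{J,m}Q_{J,m}$. We bound the quantity $S$ of Lemma 7.

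*The probability of touching $J$.* Let $|J|=k$, and read $0^0$ as $1$. We claim that, for fixed $z\ge1$,
$$\mathbb E\big[z^{|G|}\,\mathbb 1\{G\text{ touches }J\}\big]\le C^{k+1}k^k\prod_{u\in J}a(u)^2 .\tag{4}$$
We may assume that all blocks are nonempty. For each block $P$, put $t_P=1+1/(\sqrt k\,a(P))$. Set $t_i=t_P$ for $i\in P$, and $t_i=1$ for $i\in O$.

The indicator in (4) is at most $\prod_Pt_P^{-1}\prod_{ij\in G}t_it_j$. By independence and (2), the left side of (4) is at most
$$\Big(\prod_Pt_P^{-1}\Big)\exp\Big(\frac z4\Big(\sum_it_ia_i\Big)^2\Big).$$
Here $\sum_it_ia_i=\sum_ia_i+2\sqrt k$, and $t_P^{-1}\le\sqrt k\,a(u)$ for both blocks $P$ of $u$. This proves (4).

*The size of each term.* For a fixed placement $\xi$, the function $\omega\mapsto s_G(\sigma(\xi,\omega))$ equals $\pm s_H(\omega)$ for a graph $H$ on the slots with $|H|\le|G|$. Lemma 4 and Theorem 6 give
$$|Q_{J,m}(s_G)|\le2^kC_0^{\,r+|G|}N^{-(1-\varepsilon)m}\,\mathbb 1\{G\text{ touches }J\}.$$
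Applying (1), and (4) with $z=C_0^2$, we obtain
$$|Q_{J,m}|\le C^{k+1}N^m,\qquad\|Q_{J,m}\|\le C^{k+1}N^{-(1-\varepsilon)m}\,k^{k/2}\prod_{u\in J}a(u).\tag{5}$$

*The sum over nodes.* When a node $u$ is merged, it is one of the two lightest sets. The sibling of its parent is a union of other sets present at that time, so it has weight at least $a(u)$. Weights therefore double at least every two steps towards the root. Since $p<1$,
$$\sum_ua(u)^p=\sum_ja_j\sum_{u\ni j}a(u)^{p-1}\le CA .$$
Consequently $\sum_{|J|=k}\prod_{u\in J}a(u)^p\le(CA)^k/k!$. Together with (5) and $k^k\le e^kk!$, this gives
$$S\le C\sum_{k\ge0}\frac{(CA)^k}{(k!)^{1-p/2}}\sum_{m=0}^{m_*}N^{(\rho-1+\varepsilon)pm}.$$

If $\rho<1$, choose $\varepsilon<1-\rho$, so that the inner sum is bounded. If $\rho=1$, the inner sum is at most $C((2k+1)!)^{\varepsilon p}\le C^{k+1}(k!)^{2\varepsilon p}$.

For $x,\gamma>0$, the bound $y^k/k!\le e^y$ at $y=(2x)^{1/\gamma}$ implies
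$$\sum_{k\ge0}\frac{x^k}{(k!)^\gamma}\le2\exp\big(\gamma(2x)^{1/\gamma}\big).\tag{6}$$
Use (6) with $\gamma=1-p/2$ when $\rho<1$, and with $\gamma=(2-4\varepsilon)/3$ for small $\varepsilon$ when $\rho=1$. Lemma 7 completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* The standard kernel has $A\le Cd^{1-p}$, and $(1-p)/(1-p/2)=1-1/(2\rho)$. This gives (a) and (b).

For (c), take any $\rho$ with $1/2<\rho<1/(2-2\beta)$. Then $\rho<1$ and $1-1/(2\rho)<\beta$, so (a) gives $e_n\le n^{-\rho+o(1)}$. ∎

The weights can be made to sum to one, so that the Shapley estimates satisfy the efficiency axiom. Indeed, $|Q(1)-1|\le C\,D(Q)$ by (1) and (2). Placing the missing mass on one extra permutation multiplies the discrepancy by at most a constant.

### 4.4 Dimension-Free Rates for Shapley Values

Decaying coordinate weights can remove the dimension from error bounds on the cube (Sloan and Woźniakowski, 1998). Theorem 8 gives the corresponding statement for permutations.

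Expand a game as $v(S)=\sum_T\hat v(T)\prod_{j\in T}\chi_j(S)$, where $\chi_j(S)=1$ for $j\in S$ and $-1$ otherwise. Put $a_T=\prod_{j\in T}a_j$ and $\|v\|_a^2=\sum_{T\ne\emptyset}\hat v(T)^2/a_T$.

**Corollary 9.** *Fix $1/2<\rho<1$ and a summable sequence $a_1\ge a_2\ge\dots>0$.*

*(a) If $\sum_ja_j^p<\infty$, then $M_\rho$ is bounded in $d$. Conversely, if $M_\rho$ is bounded in $d$, then $a_j=O(j^{-1/p})$.*

*(b) If $\sum_ja_j^p<\infty$, then for all $d$ and $n$ there is a rule with $|Q|\le n$ such that every game satisfies*
$$\Big(\sum_{i=1}^d\big(Q(g_i)-\mathrm{Sh}_i(v)\big)^2\Big)^{1/2}\le C\,n^{-\rho}\,\|v\|_a .$$

*Proof.* (a) The first claim is Theorem 8. For the converse, take $d=2n+1$. The $2n$ functions $s_{1j}$ have Gram matrix $\frac23I+\frac13\mathbf 1\mathbf 1^\top$. The rank argument of Proposition 3, together with (2), gives
$$\tfrac49n\le C\big(n+a_{2n+1}^{-2}\big)e_n^2 .$$
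Since $na_{2n+1}^2\le C$, it follows that $a_{2n+1}\le Cn^{-1/2}e_n\le Cn^{-1/p}$.

(b) Let $G(i,T)$ be the star on $T$ with centre $i$. Then $g_i=2\sum_{T\ni i}\pm\hat v(T)\,s_{G(i,T)}$. By Cauchy–Schwarz, the error is at most $2\|v\|_a\|Q-\mu\|_\star$, where
$$\|Q\|_\star^2=\sum_Ta_T\sum_{i\in T}Q(s_{G(i,T)})^2 .$$
The proof of Theorem 8 uses the distribution of $G$ only through (4). For this seminorm, the left side of (4) is replaced by a quantity that is at most
$$\sum_{T\text{ meets every block}}a_T(2z)^{|T|}\le e^{2z\sum_ja_j}\prod_P2z\,a(P).$$
Thus (4) still holds, and the same proof applies. ∎

## 5 Herding with Random Candidates

Mitchell et al. (2022) implement herding by drawing 25 random permutations at each step and retaining the best. More generally, a *$b$-candidate procedure* draws $b$ fresh independent uniform permutations at each step and retains one. Its criterion may be randomised, and may depend on the past and on the final sample size. Let $Q_n$ give weight $1/n$ to each retained permutation $\sigma_1,\dots,\sigma_n$.

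**Theorem 10.** *For the standard kernel, the following hold for large $d$.*

*(a) For each $b\le\exp(cd^{4/5})$ there is an $n\le d!$ at which every $b$-candidate procedure has*
$$\big(\mathbb E\,D(Q_n)^2\big)^{1/2}\ge\frac{\exp(cd^{4/5})}n .$$

*(b) For every $n$, some $2$-candidate procedure has*
$$\big(\mathbb E\,D(Q_n)^2\big)^{1/2}\le\frac{\exp(d^{4/5+o(1)})\log(2n)}n ,$$
*where the $o(1)$ term does not depend on $n$.*

Part (b) is proved in Appendix A. Both parts use the integral operator of $K$ on $L^2(\mu)$. This operator commutes with relabelling the players, and has the constant function as an eigenfunction. Let $(\varphi_l)$ be an orthonormal basis of mean-zero eigenfunctions, with eigenvalues $\kappa_l$. Then
$$n^2D(Q_n)^2=\sum_l\kappa_l\Big(\sum_{t=1}^n\varphi_l(\sigma_t)\Big)^2 .\tag{7}$$
Relabelling acts transitively on $\mathfrak S_d$. Hence the sum of $\varphi_l(\sigma)^2$ over all $l$ with a given eigenvalue does not depend on $\sigma$.

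*Proof of (a).* By (2), the operator dominates $(c/d^2)^h\sum_{|G|=h}s_G\otimes s_G$. The nonzero eigenvalues of this last sum are those of $\Gamma$. By Lemma 2(b), there are $m\ge N_hh!/2-1$ indices $l$ with
$$\kappa_l\ge\eta:=\big(c\,d^{-2}h^{-1/2}\big)^h .$$
Take $h=\lfloor c_1d^{4/5}\rfloor$ with $c_1$ small. Then
$$m\ge m\sqrt\eta\ge\big(c\,d\,h^{-5/4}\big)^h\ge e^h .$$
Assume $b\le e^{h/2}$, so that $m\ge32b$ for large $d$.

Let $\varphi(\sigma)\in\mathbb R^m$ list these eigenfunctions. Its squared length is always $m$. Given the past, $\sigma_t$ has density at most $b$ with respect to $\mu$, so this density has squared $L^2$ norm at most $b$. By Bessel's inequality, the conditional mean of $\varphi(\sigma_t)$ has length at most $\sqrt b$. Subtracting these means leaves a martingale, and therefore
$$\Big(\mathbb E\Big|\sum_{t\le n}\varphi(\sigma_t)\Big|^2\Big)^{1/2}\ge\sqrt{n(m-b)}-n\sqrt b .$$
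For $n=\lfloor m/(16b)\rfloor$, the right side is at least $\frac12\sqrt{nm}\ge m/(12\sqrt b)$. By (7), $n\,(\mathbb E\,D(Q_n)^2)^{1/2}\ge e^{3h/4}/12$. ∎

Table 1 compares the two classes of methods.

| Method | Best constant in the rate $1/n$ |
|---|---|
| Arbitrary weighted permutations | $\exp(d^{1/2+o(1)})$ |
| Equal weights, random candidates (up to a factor $\log n$) | $\exp(d^{4/5+o(1)})$ |

*Table 1: Dependence on dimension for the standard kernel.*

## 6 Conclusion

We have determined how dimension limits quadrature with the Mallows kernel. Every rate between $n^{-1/2}$ and $1/n$ has a stretched-exponential optimal constant, and block quadrature attains the correct power of $d$. Herding with random candidates has a strictly larger power. Decaying feature weights remove the dependence on dimension.

Our rules have signed weights and very large constants, and we do not propose them as practical samplers. The lower bounds concern the worst case in the RKHS, so a particular game may be much easier. For unrestricted equal-weight rules, the power of $d$ at rate $(\log n)/n$ lies between $1/2$ and $4/5$, and its value remains open. So do the optimal constants for rates faster than $1/n$.

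## Appendix A. Proof of Theorem 10(b)

Put $T=\sum_l\sqrt{\kappa_l}$. We first show that $T\le\exp(d^{4/5+o(1)})$, and then give a procedure whose error is $T/n$ up to logarithmic factors.

**Bounding $T$.** The quantity $T$ is at most the nuclear norm of the linear map that sends the basis vector of each graph $F$ to $\sqrt{\Pr(G=F)}\,s_F$. Here we regard $s_F$ as a function of independent uniform $x_v\in[0,1]$, and we have $\Pr(G=F)\le(C/d^2)^{|F|}$.

Fix a set of $r\ge2$ players. Consider the graphs with $g$ edges whose non-isolated vertices are exactly these players. Then $r\le2g$, so the number $m$ of such graphs is at most $(er^2/2g)^g\le(er)^g$.

For such a graph $F$, let $j_v(x)$ be the least number of binary digits that distinguishes $x_v$ from every neighbour of $v$. For $\mathbf j\in\mathbb Z_{\ge1}^r$, the function $s_F\mathbb 1\{j(x)=\mathbf j\}$ depends only on the first $j_v$ digits of each $x_v$.

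On the event $j(x)=\mathbf j$, each $v$ can point to a neighbour that shares its first $j_v-1$ digits. There are at most $\prod_v\deg(v)\le4^g$ choices of pointers. In each directed cycle, delete one pointer with the least $j_v$. The remaining pointers form a forest and carry at least half of $|\mathbf j|$. Hence
$$\Pr\big(j(x)=\mathbf j\big)\le4^g\,2^r\,2^{-|\mathbf j|/2}.$$

Fix $0<\varepsilon<1/4$. On these $m$ graphs, the map $F\mapsto s_F\mathbb 1\{j(x)=\mathbf j\}$ has squared Hilbert–Schmidt norm at most $C^gm\,2^{-|\mathbf j|/2}$. Its rank is at most
$$\min(m,2^{|\mathbf j|})\le m^{1/2+2\varepsilon}\,2^{(1/2-2\varepsilon)|\mathbf j|}.$$
Its nuclear norm is therefore at most $C^gm^{3/4+\varepsilon}2^{-\varepsilon|\mathbf j|}$. Summing over $\mathbf j$, over $g$ and over sets of players gives, for large $d$,
$$T\le1+\sum_{r=2}^d\binom dr\sum_{g\ge r/2}\Big(\frac{Cr^{3/4+\varepsilon}}d\Big)^g\le\sum_{r\ge0}\frac{(C\sqrt d)^r}{(r!)^{5/8-\varepsilon/2}} .$$
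By (6), $\log T\le Cd^{1/(5/4-\varepsilon)}$, as required.

**The procedure.** We combine online thinning (Dwivedi et al., 2019), linear feedback (Alweiss et al., 2021) and the square-root kernel (Dwivedi and Mackey, 2024).

Let $\psi(\sigma)=T^{-1/2}(\kappa_l^{1/4}\varphi_l(\sigma))_l$. This is a unit vector. Under $\mu$ it has mean zero and covariance $\Sigma=\operatorname{diag}(\sqrt{\kappa_l}/T)\preceq I$. Put
$$S_t=\sum_{i\le t}\psi(\sigma_i),\qquad f_t(\sigma)=\langle S_t,\psi(\sigma)\rangle,\qquad\tau=15\log(2n^3d!).$$
By (7), $nD(Q_n)=T\|f_n\|_{L^2(\mu)}$.

Declare *failure* at the first time $t$ with $\max_\sigma|f_t(\sigma)|>\tau/2$. Before failure, step $t+1$ retains its first candidate $\sigma$ with probability $1/2-f_t(\sigma)/\tau$, and otherwise retains its second candidate. After failure it always retains the first.

Before failure, the retained permutation has density $1-f_t/\tau\le3/2$. Therefore
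$$S_{t+1}=(I-\Sigma/\tau)S_t+\zeta_{t+1},$$
where $\zeta_{t+1}$ is a martingale difference with length at most $2$ and conditional covariance at most $\frac32\Sigma$. Set $\zeta_t=0$ after failure. Up to and including the failure time,
$$S_t=\sum_{i\le t}(I-\Sigma/\tau)^{t-i}\zeta_i .$$

For fixed $t$ and $\sigma$, the inner product of this sum with $\psi(\sigma)$ is a martingale sum. Its increments are at most $2$ in absolute value, and its total conditional variance is at most $3\tau/2$. For increments bounded by $R$ and total conditional variance bounded by $V$, Freedman's inequality (Freedman, 1975) bounds the probability of a deviation $y$ by $2\exp(-y^2/(2V+2Ry/3))$. At $y=\tau/2$ this is at most $2e^{-\tau/15}$.

A union bound over $t\le n$ and $\sigma\in\mathfrak S_d$ shows that failure occurs by time $n$ with probability at most $n^{-2}$. Without failure, $D(Q_n)\le T\tau/(2n)$. In all cases $D(Q_n)\le2$. Hence
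$$\big(\mathbb E\,D(Q_n)^2\big)^{1/2}\le\frac{T\tau/2+2}n\le\frac{\exp(d^{4/5+o(1)})\log(2n)}n .\qquad∎$$
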